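# PERSISTENT FAILURE AND GENERIC CONVERGENCE OF TWO ALGORITHMS BASED ON EXACT MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Powell showed that the Polak-Ribière conjugate gradient method and cyclic coordinate descent can both fail even when their subproblems are solved exactly. This paper asks whether such failures can be removed by perturbing the cost.

For the Polak-Ribière method without restarts, with global minimization along each search ray, they cannot. In every dimension $n\ge 8$ there is a $C^1$-open set of costs for which the gradient stays bounded away from zero, from every starting point in a prescribed ball. This set contains an open set of coercive polynomials of degree 14.

For cyclic block coordinate descent they can. Let the cost be the sum of a function with locally Lipschitz gradient and block separable lower semicontinuous terms. After almost every block separable cubic perturbation, every bounded sequence of iterates converges to a blockwise minimizer.

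## 1. Introduction

Tishyadhigama, Polak and Klessig [1] compared the general convergence conditions for algorithms modeled by point-to-set maps, such as those of Zangwill [2], and found one set of conditions implied by all the others they considered. Each set demands more than a decrease in cost. The examples that separate the sets use specially chosen costs, as do the classical examples in which a descent method fails. This raises the question of whether the extra demand is met automatically, for almost every cost, by an algorithm that solves its subproblems exactly.

We answer this question for two classical algorithms, and the answers are opposite.

The first algorithm is the conjugate gradient method of Polak and Ribière [3] and Polyak [4]. With exact line searches, some subsequence of its gradients tends to zero if the steps tend to zero [5]. Powell [6] constructed costs for which the gradients stay away from zero. Convergent variants modify the direction or the step rule [7], [8]. Related counterexamples for the BFGS method are given in [9]-[11].

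These counterexamples prescribe a sequence of iterates and fit a cost to it. To our knowledge, none of them has been shown to survive arbitrary small perturbations of both the cost and the starting point. Our principal result, Theorem (3.1), gives a failure that does, for $n\ge8$ and global line minimization. Thus this form of the method is not convergent for a dense set of costs, nor for almost every coercive polynomial of degree 14, and a random starting point does not repair it.

From [6] we take the idea of iterates that move back and forth near a line while the search directions grow geometrically. The new element is that the choices made by the line search stabilize this motion. Stabilization by a feedback with finitely many values is familiar in control theory [12].

The second algorithm is cyclic block coordinate descent, which can cycle when there are three blocks [13]. For more than two blocks, the standard results on its accumulation points assume unique block minimizers or some form of convexity [2], [14], [15]. General results on convergence of the whole sequence use proximal terms or strong block convexity, together with the Kurdyka-Łojasiewicz inequality [16], [17]. Theorem (4.3) shows that none of these assumptions is needed after almost every block separable cubic perturbation. The proof uses Minty's parametrization [18], which was applied to generic properties of minimizers in [19].

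Section 2 states the algorithms. Section 3 treats the Polak-Ribière method and Section 4 treats block coordinate descent. The Appendix contains two elementary lemmas needed in Section 3.

## 2. Framework and Preliminaries

**(2.1) Definition:** Let $\Delta\subset\Omega\subset\mathbb R^n$, and let $A$ map points of $\Omega$ to nonempty subsets of $\Omega$. We call $A$ *convergent* if no sequence with $z_{i+1}\in A(z_i)$ accumulates at a point of $\Omega\setminus\Delta$. ¤

By [1, Theorem (3.5)], $A$ is convergent if some $c:\Omega\to\mathbb R$ satisfies the following conditions.

**(2.2) Conditions** (Tishyadhigama, Polak and Klessig [1]):

(i) $c$ is bounded below near each point of $\Omega\setminus\Delta$.

(ii) $c(y)\le c(z)$ whenever $z\in\Delta$ and $y\in A(z)$.

(iii) Whenever $x_i\to z\in\Omega\setminus\Delta$ and $c(x_i)\to\bar c\in\mathbb R$, there is an index $i$ such that $c<\bar c$ on $A(x_i)$. ¤

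**(2.3) Algorithm** (Polak-Ribière):

Data: $c\in C^1(\mathbb R^n)$, $z_0\in\mathbb R^n$, and a tolerance $\theta\in[0,1)$.

Step 0: Set $i=0$ and $d_0=-\nabla c(z_0)$.

Step 1: Stop if $\nabla c(z_i)=0$. Otherwise let $\underline c_i$ be the infimum of $c$ on the ray $\{z_i+td_i\mid t\ge0\}$. Take any $z_{i+1}$ on this ray with
$$c(z_{i+1})\le \underline c_i+\theta\,(c(z_i)-\underline c_i).$$

Step 2: Set
$$d_{i+1}=-\nabla c(z_{i+1})+\beta_id_i,\qquad \beta_i=\frac{\langle\nabla c(z_{i+1}),\nabla c(z_{i+1})-\nabla c(z_i)\rangle}{|\nabla c(z_i)|^2}.$$
Increase $i$ by one and return to Step 1. ¤

The case $\theta=0$ is exact line minimization.

**(2.4) Algorithm** (block coordinate descent): Let $\mathbb R^n=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_m}$, let $c:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, and let $\Omega=\{c<\infty\}$. For $x\in\Omega$, let $A(x)$ be the set of $y$ such that
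$$y_j\ \text{ minimizes }\ c(y_1,\dots,y_{j-1},\,\cdot\,,x_{j+1},\dots,x_m),\qquad j=1,\dots,m.$$
The algorithm applies $A$ recursively. ¤

We use the following standard results. The first follows from Lipschitz extension and the area formula [20].

**(2.5) Facts:**

(i) Let $\Phi$ map a subset of $\mathbb R^d$ into $\mathbb R^e$ and be Lipschitz on bounded sets. If $d<e$, its image has measure zero. If $d=e$, almost every point has at most countably many preimages.

(ii) If $\{z_i\}\subset\mathbb R^n$ is bounded and $z_{i+1}-z_i\to0$, then its accumulation points form a connected set. ¤

## 3. Persistent Failure of the Polak-Ribière Method

**(3.1) Theorem:** Let $n\ge8$ and let $X\subset\mathbb R^n$ be bounded. There exist a closed ball $K$, a polynomial $c^*$ with $c^*\ge2$ outside $K$, and positive numbers $\eta,\bar\theta,\gamma$ with the following properties.

a) Suppose that $c\in C^1(\mathbb R^n)$ satisfies

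$$(3.2)\qquad |c-c^*|+|\nabla c-\nabla c^*|<\eta\ \text{ on }K,\qquad c\ge1\ \text{ outside }K.$$

If $z_0\in X$ and $0\le\theta\le\bar\theta$, then every sequence constructed by Algorithm (2.3) is infinite, remains in $K$, and satisfies $|\nabla c(z_i)|\ge\gamma$ for all $i\ge1$.

b) For each even $m\ge14$, the space of polynomials of degree at most $m$ has a nonempty open subset whose members satisfy (3.2) and have bounded level sets. ¤

The cost will have seven wells of nearly equal depth along a line, with a nonzero gradient transverse to the line at each well. The iterates travel back and forth among the wells. Each iteration tilts the search line slightly and so changes the depths of the wells on it. The tilts decay geometrically, so the differences in depth must decay equally fast if the motion is to continue. We arrange for the choice of the lowest well to regulate all six differences.

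The construction uses large numbers $N,L$ and small numbers $\varepsilon,\delta,\mu_0$. They are chosen in this order, each depending on its predecessors.

**(3.3) Definition:** Set
$$(\sigma_0,\sigma_1,\sigma_2,\sigma_3)=(12,7,3,0),\qquad (k_0,k_1,k_2)=(N,3,1),$$
$$\tau_0=0,\qquad \tau_{\pm j}=\pm(L-\sigma_j/2)\quad(j=1,2,3).$$
The matrices below have indices $-3,\dots,3$.

(i) $S$ is the antisymmetric matrix that satisfies $S_{-l,-j}=S_{j,l}$ and
$$S_{1,2}=6,\quad S_{1,3}=7,\quad S_{2,3}=3,$$
$$S_{0,j}=12,\quad S_{-l,j}=24-\sigma_j-\sigma_l\qquad(j,l=1,2,3).$$

(ii) Put $\kappa=4/L$, $D^+=\kappa/2-(1-\kappa)/4$, $D^-=1/4$, and
$$b^\pm=(b_0^\pm,b_1^\pm,b_2^\pm)=(78+12ND^\pm,\ 22.35,\ 3.75).$$
Choose $M$ so large that both numbers $\rho^\mp=(b_0^\pm+2M)/12$ are at least 7.

(iii) $T$ is the antisymmetric matrix defined as follows. Set $T_{0,3}=T_{-3,0}=-M$. For $j=1,2$, set
$$T_{j,3}=(\rho^+-k_j)\sigma_j/2,\qquad T_{-3,-j}=(\rho^--k_j)\sigma_j/2,$$
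and determine $T_{-3,j}$ and $T_{-j,3}$ from

$$(3.4)\qquad b_j^+=T_{j,3}+T_{-3,j}+\rho^-\sigma_j,\qquad b_j^-=T_{-3,-j}+T_{-j,3}+\rho^+\sigma_j .$$

The entries not yet determined are zero. Note that (3.4) also holds for $j=0$.

(iv) $G$ is the symmetric matrix with
$$G_{j,l}=\frac{S_{j,l}+\varepsilon T_{j,l}}{\tau_l-\tau_j}\quad(j\ne l),$$
$$G_{3,3}=G_{-3,-3}=1,\qquad G_{j,j}=G_{-j,-j}=\frac1{\varepsilon k_j}\quad(j=0,1,2).$$
¤

As $\varepsilon\to0$, the off-diagonal entries of $G$ stay bounded and five diagonal entries tend to infinity. Since $G_{-3,3}=12/L<1$, the matrix $G$ is positive definite for small $\varepsilon$. Because $n\ge8$, there are vectors $g_{-3},\dots,g_3\in\mathbb R^{n-1}$ with $\langle g_j,g_l\rangle=G_{j,l}$. Each has norm at least 1.

**(3.5) Definition:** Write $z=(\tau,w)\in\mathbb R\times\mathbb R^{n-1}$. Let $p(\tau)=\prod_j(\tau-\tau_j)^2$, and let $\tau_*\in(\tau_{-3},\tau_{-2})$ be a zero of $p'$. Let $g$ be the vector polynomial of degree at most 7 with $g(\tau_j)=g_j$ and $g(\tau_*)=0$. Define
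$$c_0(\tau,w)=p(\tau)+\langle g(\tau),w\rangle+B|w|^2,$$
where $B>0$ is so large that $\tau^{14}$ has a positive coefficient in $p-|g|^2/(2B)$.

Let $\pi$ be a polynomial of degree at most 8 with $\pi'(\tau_*)=-1$. Its values $\pi(\tau_j)$ will be prescribed below, independently of $\delta$ and $\mu_0$. We have
$$c_0-|\pi|\ \ge\ p-|g|^2/(2B)-|\pi|+B|w|^2/2,$$
and the right side is coercive. Let $K$ be a closed ball about the origin, of radius greater than $L+1$, outside which $c_0-|\pi|\ge2$. ¤

Until the proof of the theorem we assume that $c\in C^1(\mathbb R^n)$ and
$$|c-c_0|+|\nabla c-\nabla c_0|\le\delta\ \text{ on }K,\qquad c\ge1\ \text{ outside }K,\qquad\theta\le\delta.$$
The symbol $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly in $c$ and in the iterates, when $N,L,\varepsilon$ are fixed.

**(3.6) Notation:** Fix disjoint closed intervals $I_j$ of length at most 1, centered at $\tau_j$ and not containing $\tau_*$. We identify an affine function $h:\mathbb R\to\mathbb R^{n-1}$ with the line $w=h(\tau)$, and put $\|h\|=|h(0)|+|h'|$. The *value of well $j$* on this line is
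$$V_j(h)=\min_{\tau\in I_j}c(\tau,h(\tau)).$$
Let $h_i$ be the line through $z_i$ with direction $d_i$, so that $d_i=\lambda_i(1,h_i')$ for a scalar $\lambda_i$. Put
$$\nu_i=|\nabla c(z_i)|^2/\lambda_i .$$
We say that $z_i$ is *in well $j$* if its first coordinate lies in $I_j$ and $c(z_i)\le V_j(h_i)+|\nu_i|$. A well $l$ is then *ahead* if $(l-j)\nu_i>0$. ¤

**(3.7) Lemma:** Suppose that $\|h_i\|\le\delta$, that $0<|\nu_i|\le\delta$, and that $z_i$ is in well $j$. Suppose also that the seven values on $h_i$ differ by at most $20|\nu_i|$, and that some well ahead has value at most $V_j(h_i)-\varepsilon|\nu_i|/2$. For small $\delta$ the following hold.

a) The first coordinate of $z_{i+1}$ lies in $I_l$ for some well $l$ ahead. The value of this well exceeds the lowest value ahead by at most $o(1)|\nu_i|$.

b) If $|1-G_{j,l}/G_{l,l}|\ge1/2$, then $\lambda_{i+1}\neq0$, the point $z_{i+1}$ is in well $l$, and

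$$(3.8)\qquad \nu_i/\nu_{i+1}=1-G_{j,l}/G_{l,l}+o(1),$$

$$(3.9)\qquad V_a(h_{i+1})-V_a(h_i)=-\nu_{i+1}\Big(\frac{S_{l,a}+\varepsilon T_{l,a}}{G_{l,l}}+o(1)\Big)\quad\text{for every well }a.$$

Moreover, $\|h_{i+1}-h_i\|\le3L|\nu_{i+1}|$ and $|\nabla c(z_{i+1})|\ge1/2$.

**Proof:** The function $c_0(\tau,0)=p(\tau)$ is nonnegative and vanishes only at the $\tau_j$. Hence, on a line with $\|h\|=o(1)$, all seven values are $o(1)$. By compactness of $K$, any point of such a line at which $c\le o(1)$ lies within $o(1)$ of some $(\tau_a,0)$. At such a point $\nabla c=(0,g_a)+o(1)$.

a) The search ray covers $I_l$ for every well $l$ ahead, covers part of $I_j$, and misses the other intervals. Thus $\underline c_i$ is the lowest value ahead. The tolerance in Step 1 is at most $21\delta|\nu_i|$, and a) follows.

b) Write $\nabla c(z_{i+1})=(u,v)$, so that $u=o(1)$ and $v=g_l+o(1)$. The first component of Step 2 reads
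$$\lambda_{i+1}=\langle\nabla c(z_{i+1}),\nabla c(z_{i+1})-\nabla c(z_i)\rangle/\nu_i-u .$$
Multiplication by $\nu_i/|\nabla c(z_{i+1})|^2$ shows that $\lambda_{i+1}\ne0$ and gives (3.8).

The other components give $\lambda_{i+1}(h_{i+1}'-h_i')=-v+uh_i'$. Both lines pass through $z_{i+1}$. Therefore, for bounded $\tau$,
$$h_{i+1}(\tau)-h_i(\tau)=-\nu_{i+1}\big((\tau-\tau_l)\,g_l/G_{l,l}+o(1)\big).$$
This gives the bound on $\|h_{i+1}-h_i\|$.

The left side of (3.9) lies between the two values of $c(\tau,h_{i+1}(\tau))-c(\tau,h_i(\tau))$ obtained by taking $\tau$ to be a minimizer for $V_a(h_{i+1})$ and for $V_a(h_i)$. Both minimizers equal $\tau_a+o(1)$. The mean value theorem and (3.3)(iv) now give (3.9).

Finally, (3.9) with $a=l$ and the proof of a) give $c(z_{i+1})=V_l(h_{i+1})+o(1)|\nu_{i+1}|$. So $z_{i+1}$ is in well $l$. ¤

Next we group the iterations.

**(3.10) Definition:** A *rightward pass* starts at an iterate in well $-3$ with $\nu_i>0$. Its *scale* $\mu$ is this initial value of $|\nu_i|$. The pass is *regular* if its next iterates visit some of the wells $0,1,2$ in increasing order, including at least one of the wells $1,2$, and then arrive in well 3. We put $\chi_j=1$ if well $j$ is visited, and $\chi_j=0$ otherwise.

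The differences between the values on the current line are described by $y,\bar y\in\mathbb R^3$, where for $j=0,1,2$,

$$(3.11)\qquad V_j-V_3=\mu\varepsilon y_j,\qquad V_{-j}-V_{-3}=\mu\big(-\sigma_j+\varepsilon(\bar y_j+\rho^+\sigma_j+T_{-j,3})\big).$$

*Leftward* passes are defined by reflection. That is, we replace well $j$ by well $-j$, $\nu_i$ by $-\nu_i$ and $T_{j,l}$ by $T_{-l,-j}$, and we exchange the superscripts $\pm$. ¤

**(3.12) Lemma:** There is a constant $C$, independent of $N$ and $L$, with the following property. Let $L$ be large and then let $\varepsilon$ and $\delta$ be small. Consider a pass that starts with $|y_j|,|\bar y_j|\le100N$ and whose steps obey (3.8) and (3.9). Then the statements below hold, with an error of at most $C/L$ in each component of each vector.

a) While the pass visits only wells among $0,1,2$ (or their reflections), $\nu_i$ keeps its sign and $|\nu_i|=\mu(1+O(\varepsilon))$. A visit to well $j$ adds $v_j$ to $y$, where
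$$v_0=(12N,0,0),\qquad v_1=(57,21,3),\qquad v_2=(15,9,3).$$

b) If the pass is regular, its last iterate starts a pass in the opposite direction, with scale $\mu'\le\mu/(1+\varepsilon)$. The starting coordinates of the two passes are related by

$$(3.13)\qquad y'=\bar y+(-12N\chi_0+21\chi_1+3\chi_2,\ 0,\ 0)+\frac{12N}{L}\chi_0\,(12,7,3),$$

$$(3.14)\qquad \bar y'=y+\chi_0v_0+\chi_1v_1+\chi_2v_2-b^\pm .$$

The sign is $+$ for a rightward pass and $-$ for a leftward pass.

**Proof:** By reflection it suffices to treat a rightward pass. Constants in $O(\varepsilon)$ and $O(\varepsilon^2)$ may depend on $N$ and $L$. Constants in $O(1/L)$ do not.

a) On arrival in a well $j\in\{0,1,2\}$, the ratio (3.8) is $1+O(\varepsilon)$. By (3.9), and up to $O(\varepsilon)+o(1)$, the visit adds
$$k_j(S_{j,3}-S_{j,l})\ \text{ to }y_l,\qquad k_j(S_{-l,j}-S_{-3,j})\ \text{ to }\bar y_l .$$
The first expression gives $v_j$. The second shows that all the visits together add to $\bar y$ the vector

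$$(3.15)\qquad e=(-12N\chi_0+21\chi_1+3\chi_2,\ 0,\ 0)-(3\chi_1+\chi_2)(12,7,3).$$

b) Up to $O(\varepsilon^2)+o(1)$, the possible ratios (3.8) are as follows.

| step | ratio |
|---|---|
| from $-3$ to $0$ | $1-12N\varepsilon/L$ |
| from $-3$ or $0$, to $1$ or $2$ | $1+\varepsilon\,O(1/L)$ |
| from $1$ to $2$ | $1-3\varepsilon$ |
| from $j\in\{1,2\}$ to $3$ | $-(1+\varepsilon(\rho^+-k_j))$ |

The last two rows use $G_{1,2}=3$ and $G_{j,3}=2+\varepsilon(\rho^+-k_j)$. Thus the direction reverses in well 3. For each of the three possible pairs $(\chi_1,\chi_2)$, multiplication gives $\mu/\mu'=1+\varepsilon\omega$, where

$$(3.16)\qquad \omega=\rho^+-3\chi_1-\chi_2-\frac{12N}{L}\chi_0+O(1/L)+O(\varepsilon)+o(1).$$

Since $\rho^+\ge7$, we have $\omega\ge1$.

By (3.9), the change of line in well 3 subtracts $\mu'(S_{a,3}+\varepsilon T_{a,3}+o(1))$ from $V_a$. For $j=0,1,2$ we have $S_{j,3}=\sigma_j=S_{-3,3}-S_{-j,3}$. Divide the resulting differences by $\mu'$ and compare them with the reflected form of (3.11). Up to $O(\varepsilon)+o(1)$, we obtain
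$$y_j'=\bar y_j+e_j+(\rho^+-\omega)\sigma_j,$$
$$\bar y_j'=\Big(y+\sum_l\chi_lv_l\Big)_j-T_{j,3}-T_{-3,j}-\rho^-\sigma_j .$$
Now (3.15) and (3.16) give (3.13), and (3.4) gives (3.14). ¤

A linear change of coordinates separates these six equations into three nearly independent pairs. Put
$$s=(y_2-y_1)/6,\qquad q=-y_2/3,$$
and define $\bar s,\bar q$ from $\bar y$ in the same way. Put
$$Y=\frac{y_0+21s-6q+9\bar s-6\bar q}{12N},\qquad Z=\frac{\bar y_0+21\bar s-6\bar q+9s-6q+20.4}{12N}.$$

**(3.17) Lemma:** If $N$ and then $L$ are large enough, (3.13) and (3.14) imply that

$$(3.18)\qquad (s',q')=(\bar s,\bar q),\qquad (\bar s',\bar q')=(s,q)-\chi_1(3,1)-\chi_2(1,1)+(3.1,\,1.25),$$

with an error of at most $0.005$ in each component, and that

$$(3.19)\qquad Y'=Z-(1-\kappa)\chi_0,\qquad Z'=Y+\chi_0-D^\pm,$$

with errors of at most $\kappa/100$.

**Proof:** First ignore the errors in (3.13) and (3.14). The second equation of (3.18) is then exact, and
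$$(s',q')=(\bar s,\bar q)-\frac{12N}{L}\chi_0\,(2/3,\,1).$$
On the vectors $(3,1)$, $(1,1)$ and $(2/3,1)$, the form $21s-6q$ takes the values $57,15,8$, and the form $9s-6q$ takes the values $21,3,0$. On $(3.1,1.25)$ the two forms take the values $57.6$ and $20.4$. On substitution, all terms in $\chi_1$ and $\chi_2$ cancel from $Y'$ and $Z'$. Since $(12-8)/L=\kappa$ and $57.6+20.4=78$, we obtain (3.19) exactly.

The ignored errors contribute at most $15C/(12NL)$ to (3.19). This is at most $\kappa/100$ if $N\ge32C$. The errors in (3.18) are at most $(12N+C)/L$, which is at most $0.005$ for large $L$. ¤

We also require $N\ge1100$ and $\kappa\le0.001$. The Appendix shows that (3.18) and (3.19) have bounded solutions when the $\chi_j$ follow certain threshold rules. The relevant set for (3.18) is

$$(3.20)\qquad Q=\{(s,q)\mid 0.2\le q\le1.3,\ \ -1\le s\le2+q/2,\ \text{ and } s\ge0.05\text{ if }q\ge0.6\}.$$

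It remains to show that the line search follows those rules.

**Proof of Theorem (3.1):**

*The start.* Choose the numbers $\pi(\tau_j)$ so that the values $V_j=\mu\,\pi(\tau_j)$, inserted in (3.11), give
$$(s,q)=(\bar s,\bar q)=(1,1),\qquad Y=1/2,\qquad Z=0 .$$
This is possible because these six coordinates are an invertible affine function of the six independent differences of the $V_j/\mu$.

Put $c^*=c_0+\mu_0\pi$ and $z^*=(\tau_*,0)$, where $\mu_0$ is small compared with $\delta$. Then $c^*\ge2$ outside $K$, and $\nabla c^*(z^*)=(-\mu_0,0)$. For $c=c^*$ and $z_0=z^*$ we therefore have
$$h_0=0,\qquad \nu_0=\mu_0,\qquad V_j(h_0)=\mu_0(\pi(\tau_j)+o(1)).$$

The quantities $h_0$, $\nu_0$ and $V_j(h_0)$ depend continuously on $(c,z_0)\in C^1(K)\times\mathbb R^n$ near $(c^*,z^*)$. Hence there are $\eta>0$ and a ball $X_0\subset K$ about $z^*$ such that (3.2) and $z_0\in X_0$ imply the following. The standing assumptions on $c$ hold, $\|h_0\|\le\mu_0$, $\mu_0/2\le\nu_0\le2\mu_0$, and the six coordinates are within $0.005$ of the values above.

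Take $\bar\theta=\delta\mu_0$, and regard $z_0$ as the start of a rightward pass. Although $z_0$ is not in a well, the first tolerance is $o(1)\nu_0$ and $\nabla c(z_0)=o(1)$. The proof of Lemma (3.7) therefore applies to the first step, with $G_{j,l}$ replaced by zero. Since $Y$ is near $1/2$, this step does not go to well 0, as (3.21) below shows. So the replacement affects only the $O(1/L)$ term in (3.16), and Lemma (3.12) remains valid.

*The induction.* We prove that the following statements hold at the start of each pass.

1. All earlier passes were regular.
2. The point $(s,q)$ belongs to $Q$. So does every point within $0.005$ of $(\bar s,\bar q)$ in each component.
3. The values of $Y$, $Z$ and $\chi_0$ obtained so far satisfy the hypotheses of Lemma (A.2).

They hold at the start of the first pass. Suppose that they hold at the start of some pass, which by reflection we take to be rightward.

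A regular pass has at most four steps, and successive scales decrease by at least the factor $1+\varepsilon$. Hence, through the current pass, $\|h_i\|+|\nu_i|\le C'\mu_0$, where $C'$ is independent of $\delta$, $\mu_0$ and $i$. We choose $\mu_0\le\delta/C'$, as Lemma (3.7) requires.

Lemma (A.2) gives $-0.9\le Y\le2$ and $|Z|\le3$. The definition of $Q$ gives
$$|y_1|,|y_2|\le20,\qquad |12NY-y_0|\le100 .$$
In particular the bounds required in Lemma (3.12) hold.

By (3.11), the values of wells $-3,-2,-1$ exceed $V_3$ by $12\mu$, $9\mu$ and $5\mu$, up to $O(\varepsilon)\mu$. Thus Lemma (3.7) applies, and the first step goes to one of the wells $0,1,2,3$. Relative to $V_3$, and in units of $\varepsilon\mu$, their values are $y_0,y_1,y_2,0$.

If well 0 is chosen, then $y_0\le1$. If it is not, then $y_0\ge-21$. Since $N\ge1100$,

$$(3.21)\qquad \chi_0=1\ \Rightarrow\ Y\le0.01,\qquad \chi_0=0\ \Rightarrow\ Y\ge-0.01 .$$

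A visit to well 0 adds $12N$ to $y_0$. Because $Y\ge-0.9$, this makes $y_0>1$, so Lemma (3.7) applies again and the pass moves on. The visit leaves $y_1$ and $y_2$ unchanged up to $C/L$.

Now consider the first well visited among $1,2,3$. It is not well 3, because $y_2=-3q\le-0.6$. Since $y_2-y_1=6s$, it is well 2 only if $s\le0.01$, and it is well 1 only if $s\ge-0.01$.

After a visit to well 1, the pair $(s,q)$ has become $(s-3,q-1)$, up to $O(1/L)$. Since $s\le2.65$, well 2 is then lower than well 1 by more than $\varepsilon\mu$, and the pass moves on. It goes directly to well 3 only if $q\le1.01$. It goes to well 2 only if $q\ge0.99$.

Thus $(\chi_1,\chi_2)$ satisfies the hypotheses of Lemma (A.1). If well 2 is visited, that lemma gives $q-\chi_1-1\le-0.4$. After this visit, well 3 is therefore lower than well 2 by more than $\varepsilon\mu$, and the pass moves on to well 3.

Each of these steps has $|1-G_{j,l}/G_{l,l}|=1+O(\varepsilon)$, so Lemma (3.7)b applies to it. The pass is regular, which is statement 1 for the next pass. Statement 2 follows from (3.18) and Lemma (A.1). Statement 3 follows from (3.19) and (3.21).

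*Conclusion.* All iterates after $z_0$ lie in wells, and their gradients have norm at least $1/2$. This proves a) for the set $X_0$.

For b), consider $c^*+\zeta|z|^m+P$. Here $\zeta>0$ is small, and $P$ is any polynomial of degree at most $m$ whose coefficients have absolute sum less than $\zeta/2$. Outside $K$, the added terms are at least $\zeta|z|^m/2$. On $K$ they are small in $C^1$. These polynomials form the required open set.

Finally, choose $r>0$ with $z^*+rX\subset X_0$. Under the substitution $z\mapsto z^*+rz$, all gradients and directions are multiplied by $r$, the numbers $\beta_i$ are unchanged, and search rays correspond to search rays. Both assertions therefore transfer from $X_0$ to $X$. ¤

**(3.22) Corollary:** For $\theta=0$, Theorem (3.1) also holds for the Hestenes-Stiefel and Liu-Storey methods and for the memoryless BFGS method [21], each started along the negative gradient. Moreover, there is a fixed $\alpha>0$ such that all these sequences satisfy
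$$c(z_i)-c(z_{i+1})\ge\alpha\langle\nabla c(z_i),z_i-z_{i+1}\rangle>0\quad\text{for all }i .$$

**Proof:** Exact minimization gives $\langle\nabla c(z_{i+1}),d_i\rangle=0$, and hence $\langle\nabla c(z_i),d_i\rangle=-|\nabla c(z_i)|^2$. The first two methods replace the denominator of $\beta_i$ by $\langle d_i,\nabla c(z_{i+1})-\nabla c(z_i)\rangle$ and by $-\langle d_i,\nabla c(z_i)\rangle$. Both equal $|\nabla c(z_i)|^2$. By the same orthogonality, the BFGS update of a positive multiple of the identity yields a positive multiple of the Hestenes-Stiefel direction.

The inequality is invariant under the final substitution in the proof of the theorem, so we check it before that substitution. The inner product equals $|\nu_i|$ times the distance between the first coordinates of $z_i$ and $z_{i+1}$. It is therefore positive and at most $3L|\nu_i|$. The decrease in cost is at least $\varepsilon|\nu_i|/2$. We can take $\alpha=\varepsilon/(6L)$. ¤

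**(3.23) Remark:** The step rule matters. If each search stops at the first local minimizer, then $c$ is nonincreasing along every step. For a polynomial with bounded level sets the steps then tend to zero, since otherwise $c$ would be constant on a limiting segment and hence on a line. In that case [5] gives $\liminf|\nabla c(z_i)|=0$. For the polynomials in Theorem (3.1), the local search thus succeeds where the global search fails.

The theorem concerns exact arithmetic, and its constants $\eta$ and $\bar\theta$ are very small. It makes no assertion about $n<8$ or about the BFGS method with full memory. ¤

## 4. Generic Convergence of Block Coordinate Descent

We now show that the failure of Algorithm (2.4) is not persistent. This cannot be done by making the block minimizers unique. If two separated wells in one block exchange order as another block varies, then a tie survives every uniformly small perturbation. We show instead that, generically, ties cannot fit together into a complete sweep that moves the point.

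**(4.1) Conditions:**

(i) $f:\mathbb R^n\to\mathbb R$ has a locally Lipschitz gradient.

(ii) Each $r_j:\mathbb R^{n_j}\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and is finite somewhere.

(iii) Each $P_j$ is a finite dimensional space of functions on $\mathbb R^{n_j}$ with locally Lipschitz gradients. For all $a\ne b$, the map $p\mapsto(\nabla p(a),\nabla p(b),p(a)-p(b))$ takes $P_j$ onto $\mathbb R^{2n_j+1}$. ¤

The polynomials of degree at most three satisfy (iii). Indeed, let $\ell$ be affine with $\ell(a)=1$ and $\ell(b)=0$. The product of $\ell^2$ and an affine function can have any value and gradient at $a$, while both vanish at $b$.

Cubic polynomials multiplied by $e^{-|x_j|^2}$ also satisfy (iii), and adding them to a cost preserves bounded level sets. Condition (ii) allows an arbitrary nonempty closed constraint set in each block.

**(4.2) Definition:** For $p\in P=P_1\times\dots\times P_m$, let
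$$c_p(x)=f(x)+\sum_j\big(r_j(x_j)+p_j(x_j)\big).$$
A pair $(x,y)$ is an *idle sweep* if, for every $j$, both $x_j$ and $y_j$ minimize $\varphi_j+r_j+p_j$, where
$$\varphi_j=f(y_1,\dots,y_{j-1},\,\cdot\,,x_{j+1},\dots,x_m).$$
The set $\Delta_p$ of *blockwise minimizers* consists of those $x$ for which $(x,x)$ is an idle sweep. ¤

When all $r_j$ vanish, the points of $\Delta_p$ are stationary points of $c_p$.

**(4.3) Theorem:** Under Conditions (4.1), the following hold for Lebesgue almost every $p\in P$.

a) Every bounded infinite sequence constructed by Algorithm (2.4) for $c_p$ converges to a point of $\Delta_p$. This holds for every starting point and every choice among the block minimizers.

b) If $c_p$ has bounded level sets, then $A$ has nonempty values, and $c_p$, $A$ and $\Delta_p$ satisfy Conditions (2.2). ¤

**(4.4) Lemma:** For almost every $p$, the set $\Delta_p$ is at most countable, and every idle sweep has $x=y$.

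**Proof:** For an integer $k\ge1$, let $J_{j,k}$ consist of the triples $(a,\xi,r_j(a))$ with $r_j(a)$ finite, $|a|\le k$, $|\xi|\le k$, and
$$r_j(b)\ge r_j(a)+\langle\xi,b-a\rangle-k|b-a|^2\qquad\text{for all }|b|\le k .$$
Suppose that $a$ minimizes $r_j+\psi$, where $\nabla\psi$ is locally Lipschitz. Then $(a,-\nabla\psi(a),r_j(a))\in J_{j,k}$ for all large $k$.

For two triples in $J_{j,k}$, adding their inequalities gives $\langle\xi-\xi',a-a'\rangle\ge-2k|a-a'|^2$. With $\zeta=\xi+3ka$, it follows that $k|a-a'|\le|\zeta-\zeta'|$. The same inequalities give $|r_j(a)-r_j(a')|\le(k+2k^2)|a-a'|$. Hence the whole triple is a Lipschitz function of $\zeta$, which ranges over a bounded subset of $\mathbb R^{n_j}$.

Fix $k$ and $E\subset\{1,\dots,m\}$. Consider the idle sweeps in which $x_j\ne y_j$ exactly for $j\in E$, and whose triples lie in the sets $J_{j,k}$. There is a triple $(x_j,\xi_j,r_j(x_j))$ for each $j$, and a second triple $(y_j,\xi_j',r_j(y_j))$ for each $j\in E$. Together they are Lipschitz functions of a bounded parameter $\zeta\in\mathbb R^d$, where $d=n+\sum_{j\in E}n_j$. They satisfy
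$$\nabla p_j(x_j)=-\xi_j-\nabla\varphi_j(x_j)\qquad\text{for all }j,$$
and, for $j\in E$,
$$\nabla p_j(y_j)=-\xi_j'-\nabla\varphi_j(y_j),$$
$$p_j(x_j)-p_j(y_j)=(\varphi_j+r_j)(y_j)-(\varphi_j+r_j)(x_j).$$

These are $d+|E|$ linear equations for $p$. They are independent by (4.1)(iii), and their coefficients and right sides are Lipschitz in $\zeta$.

Cover the parameter set by countably many subsets, on each of which some fixed maximal minor is bounded away from zero. On each subset, Cramer's rule expresses $p$ in terms of $\zeta$ and of $\dim P-d-|E|$ free coordinates of $p$. This is a map from a subset of $\mathbb R^{\dim P-|E|}$ into $P$, and it is Lipschitz on bounded sets.

Now apply (2.5)(i). If $E\ne\emptyset$, the image has measure zero. If $E=\emptyset$, almost every $p$ has at most countably many preimages. There are only countably many choices of $k$, $E$ and the subset, so both assertions follow. ¤

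**Proof of Theorem (4.3):** Fix $p$ as in Lemma (4.4). Suppose that
$$x^i\to x,\qquad y^i\to y,\qquad y^i\in A(x^i),\qquad c_p(x^i)-c_p(y^i)\to0 .$$
The last difference is the sum of the $m$ nonnegative decreases in the sweep. Thus $y_j^i$ minimizes the $j$th subproblem, and $x_j^i$ minimizes it up to an error that tends to zero. By continuity of $f$ and $p_j$ and lower semicontinuity of $r_j$, the pair $(x,y)$ is an idle sweep. Hence

$$(4.5)\qquad x=y\in\Delta_p .$$

a) Along a bounded sequence $\{z_i\}$, the cost is nonincreasing, and it is bounded below by lower semicontinuity. Its decreases therefore tend to zero, and (4.5) applies to every accumulation point of $(z_i,z_{i+1})$. So $z_{i+1}-z_i\to0$, and all accumulation points of $\{z_i\}$ lie in the countable set $\Delta_p$. By (2.5)(ii), there is exactly one.

b) The subproblems have solutions because $c_p$ is lower semicontinuous with bounded level sets. Conditions (2.2)(i) and (ii) are immediate. If (iii) fails at $z$, there are $x^i\to z$ and $y^i\in A(x^i)$ with $c_p(x^i)\ge c_p(y^i)\ge\lim_k c_p(x^k)$. The $y^i$ are bounded and the decreases tend to zero. Applying (4.5) to a subsequence gives $z\in\Delta_p$, a contradiction. ¤

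**(4.6) Remark:** Linear perturbations do not suffice in Theorem (4.3). Take Powell's function [13],
$$f(x)=-x_1x_2-x_2x_3-x_3x_1+\sum_j\max\{|x_j|-1,0\}^2,$$
and add a small linear term. The sum has a stationary point $\hat x$ near the origin. Start at $\hat x+\frac12(-1,1,-1)$, and reverse the signs of the components of $x-\hat x$ in cyclic order. Each subproblem is minimized on all of $[-1,1]$, so every step is allowed. The result is a cycle of nonstationary points. ¤

## Appendix A - Two Invariance Lemmas

**(A.1) Lemma:** Let $(s,q)$ belong to the set $Q$ of (3.20). Suppose that one of the following holds:

(i) $(\chi_1,\chi_2)=(0,1)$ and $s\le0.01$.

(ii) $(\chi_1,\chi_2)=(1,0)$, $s\ge-0.01$ and $q\le1.01$.

(iii) $(\chi_1,\chi_2)=(1,1)$, $s\ge-0.01$ and $q\ge0.99$.

If $\chi_2=1$, then $q-\chi_1-1\le-0.4$. In every case, $Q$ contains each point $(\tilde s,\tilde q)$ whose components are within $0.01$ of those of
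$$(s,q)-\chi_1(3,1)-\chi_2(1,1)+(3.1,\,1.25).$$

**Proof:** In case (i), the definition of $Q$ forces $q<0.6$. The displacement is $(2.1,0.25)$, so $1.09\le\tilde s\le2.12$ and $0.44\le\tilde q\le0.86$.

In case (ii), the displacement is $(0.1,0.25)$. Thus $\tilde s\ge0.08$, $0.44\le\tilde q\le1.27$, and $\tilde s-\tilde q/2\le s-q/2-0.01$.

In case (iii), the displacement is $(-0.9,-0.75)$. Thus $\tilde s\ge-0.92$, $0.23\le\tilde q\le0.56$, and $\tilde s-\tilde q/2\le s-q/2-0.51$.

In all three cases $(\tilde s,\tilde q)\in Q$. The first assertion follows from $q<0.6$ in case (i) and from $q\le1.3$ in case (iii). ¤

**(A.2) Lemma:** Let $0<\kappa\le0.001$. Put $D_t=\kappa/2-(1-\kappa)/4$ for even $t$, and $D_t=1/4$ for odd $t$. Suppose that $|Y_0-1/2|\le0.01$ and $|Z_0|\le0.01$. For $0\le t<\bar t$, suppose that
$$Y_{t+1}=Z_t-(1-\kappa)u_t,\qquad Z_{t+1}=Y_t+u_t-D_t,$$
with errors of at most $\kappa/100$, where $u_t\in\{0,1\}$ and
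$$u_t=1\ \Rightarrow\ Y_t\le0.01,\qquad u_t=0\ \Rightarrow\ Y_t\ge-0.01 .$$
Then $-0.9\le Y_t\le2$ and $|Z_t|\le3$ for all $t\le\bar t$.

**Proof:** Throughout the proof $t$ is even. Put $\Psi_t=Y_t+(1-\kappa)Z_t$. Two applications of the recursion give
$$\Psi_{t+2}-\Psi_t=(2\kappa-\kappa^2)u_t-\kappa/2,$$
with an error of at most $0.04\kappa$. This increment lies in $[1.4\kappa,1.6\kappa]$ if $u_t=1$, and in $[-0.6\kappa,-0.4\kappa]$ if $u_t=0$. We prove by induction that

$$(\text{A.3})\qquad -0.3\le Z_t\le0.8,\qquad 0.19\le\Psi_t\le1 .$$

These bounds hold for $t=0$. Assume that they hold at all even times up to $t$.

They give $-0.61\le Y_t\le1.3$, and hence $|Z_{t+1}|\le3$. If $u_t=1$, then $Z_t\ge0.18$. For either value of $u_t$ it follows that $-0.82\le Y_{t+1}\le0.81$. Thus (A.3) implies the conclusion of the lemma at times $t$ and $t+1$.

If $u_{t+1}=1$, then $Y_{t+1}\le0.01$, and so $-0.08\le Z_{t+2}\le0.77$. If $u_{t+1}=0$, then $Y_{t+1}\ge-0.01$, and so $-0.27\le Z_{t+2}\le0.57$. This proves the bounds on $Z_{t+2}$.

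If $\Psi_t\ge0.9$, then $Y_t\ge0.1$, so $u_t=0$ and $\Psi$ decreases. Hence $\Psi_{t+2}\le1$ in all cases.

For the lower bound, we claim that $\Psi\le0.2$ and $u=0$ cannot both hold at three consecutive even times $k,k+2,k+4\le t$. Suppose that they do. Then $Z\le0.22$ at all three times. If $u_{k+1}=1$, then $Z_{k+2}\ge0.44$, so we must have $u_{k+1}=0$. In the same way $u_{k+3}=0$. But then $Z_{k+2}<-0.025$ and $Y_{k+3}<-0.02$, which contradicts $u_{k+3}=0$.

Now consider a maximal run of consecutive even times at which $\Psi\le0.2$. Since $\Psi_0>0.2$, the run starts with $\Psi\ge0.2-0.6\kappa$. By the claim, any three successive increments in the run add up to at least $0.2\kappa$. An incomplete group of increments loses at most $1.2\kappa$. Therefore $\Psi_{t+2}\ge0.2-1.8\kappa\ge0.19$. ¤
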